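# Learning Maps and Automata with Very Few Helpful Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little labeling a Teacher must provide for an automaton with $n$ states and $k$ input letters to be learned without counterexamples. Our main result concerns a robot that has no reset and no pebble, and starts in a state unknown to the Teacher. For every fixed $j$, a deterministic robot learns any strongly connected automaton in time polynomial in $n$ and $k$ with $O(\log^{(j)} n)$ labels, where $\log^{(j)}$ is the $j$ times iterated logarithm. With 360 labels, it learns in time $(kn)^{2^{O(\log^* n)}}$.

We also determine the value of each labeled state for ordinary label queries. If the Teacher may mark only $\mu$ states, the optimal number of queries is $k^{(1+o(1))n/(\mu+1)}$ as $n/(\mu+1)$ grows, up to a factor polynomial in $n$.

**Keywords:** Query Learning, Helpful Labeling, Learning Maps, Exploration of Directed Graphs

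## 1. Introduction

Moore (1956) observed that an automaton can hide a state behind a password, so that experiments alone need exponential time to find it. The algorithm $L^*$ of Angluin (1987) avoids this obstacle by receiving counterexamples from a Teacher. In many applications nobody can supply them.

Angluin et al. (2009) proposed another kind of help. The Teacher attaches labels to the states, and a *label query* reveals the output and the label of the state reached by a string. They obtained polynomial query bounds with $2^k$ helpful labels, and with $k^s$ random labels for a positive integer $s$. Dediu et al. (2016) showed that a non-injective labeling lets a variant of $L^*$ work without counterexamples. They asked how much help a Teacher can give without making learning trivial, and how far the number of labels can be reduced. For identification in the limit, small label alphabets have been studied by Charikar et al. (2026), mainly without complexity bounds.

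One application that motivates Dediu et al. is *learning maps*: a robot walks through an environment whose places are the states. Label queries do not cover this application, because every query returns the Learner to a fixed initial state. Rivest and Schapire (1993) learn without such resets, using counterexamples and randomization. Bender et al. (2002) use a movable pebble. Cohen et al. (2008) guide a robot with three fixed labels, but in undirected graphs, where a step can be undone. In a directed graph, the obvious way to provide a reset is to label each state with a letter leading towards a root. This takes $k+1$ labels.

We show that fixed labels can replace both counterexamples and resets, and that their number need not depend on $k$. For polynomial time it can be smaller than any prescribed iterated logarithm of $n$. For slightly superpolynomial time it can be an absolute constant (Theorem 8). Random labels cannot achieve this (Proposition 13).

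The basic tool is a Teacher who simulates the Learner and labels newly reached states so as to contradict its hypothesis. We develop it first for label queries. There it determines the asymptotically exact exponent in the trade-off between the number of marked states and the number of queries (Theorem 4).

## 2. Preliminaries

The input alphabet $\Sigma$ has $k\ge2$ letters. We write $\epsilon$ for the empty string and $\Sigma^{\le c}$ for the set of strings of length at most $c$. We put $\log x=\max(1,\log_2x)$ and $\log^{(0)}n=n$. The least $j$ with $\log^{(j)}n=1$ is denoted by $\log^*n$.

**Definition 1** *A* deterministic finite automaton *(DFA) $M=(Q,\Sigma,\Gamma,\tau,\lambda,q_0)$ consists of a finite state set $Q$, input and output alphabets $\Sigma$ and $\Gamma$, a total transition function $\tau:Q\times\Sigma\to Q$, an output function $\lambda:Q\to\Gamma$, and an initial state $q_0$.*

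The state reached from $q$ by a string $w$ is $qw$. Targets are minimal and accessible, and have at most $n$ states. To *learn* a target is to output an isomorphic DFA.

A *labeling* is a function $\ell:Q\to\Lambda$. The label query $w$ returns $(\lambda(q_0w),\ell(q_0w))$. When $\Lambda=\{0,1\}$, the states with label 1 are called *marked*. A *cover* is a set $S$ of strings with $\epsilon\in S$ and $q_0S=Q$.

We need two classical results. The first also applies to automata that are not minimal.

**Theorem 2 (Angluin (1987))** *Run $L^*$ on a DFA with outputs in $\{0,1\}$ and at most $n$ states. It is deterministic, starts with the output query $\epsilon$, and receives at most $n-1$ counterexamples. As long as all counterexamples have length at most $t$, it asks $O(k(t+1)n^2)$ output queries, each of length at most $t+2n$, and takes time polynomial in $k$, $n$ and $t$.*

**Lemma 3 (Angluin (1981))** *Given a cover $S$, the target can be learned with $O(k|S|n)$ output queries, in time polynomial in $k$, $n$ and the total length of $S$.*

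**Proof** Fill in a table of outputs with rows $S\cup S\Sigma$ and, initially, the single column $\epsilon$. While some $u,v\in S$ have equal rows but $ua$ and $va$ differ in a column $e$, add the column $ae$. Each addition refines the partition of $Q$ by rows, so there are fewer than $n$ additions. At the end this partition respects outputs and transitions. By minimality its classes are single states, and the table gives all transitions. ■

## 3. Sparse Helpful Labelings

In this section the Learner has label queries, and the Teacher may mark at most $\mu$ states. Let $N(n,k,\mu)$ be the least worst-case number of queries with which all targets can be learned.

### 3.1. Theoretical Aspects

**Theorem 4** *Let $0\le\mu<n$ and $\rho=n/(\mu+1)$. For every $0<\delta\le1$,*
$$k^{(1-\delta)\rho-5}(e\rho)^{-1/\delta}-1\ \le\ N(n,k,\mu)\ \le\ O(k^{\rho+2}n^5).$$
*The upper bound is attained by a deterministic Teacher and Learner whose running times are polynomial in that bound. The lower bound also holds for randomized Learners with success probability at least $1/2$.*

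Our Learner first looks for a cover, using only the labels. Algorithm 1 has a parameter $1\le c\le n$. It tests hypotheses on short extensions of known strings, in the manner of Vasilevskii (1973) and Chow (1978). It is essential here that it extends *every* string queried by $L^*$.

**Algorithm 1: Searching for a cover**

1. Set $W=\emptyset$ and start $L^*$, with $\ell$ as the output function.
2. When $L^*$ asks an output query $w$, ask the label query $w$, pass on the label, and add $w$ to $W$.
3. When $L^*$ proposes a hypothesis $H$, query the strings $wu$, for $w\in W$ and $u\in\Sigma^{\le c}$, in a fixed order. These queries are called *tests*.
   - At the first test whose label differs from $H(wu)$, add $wu'$ to $W$ for every prefix $u'$ of $u$, including $u$ itself. Resume $L^*$ with the counterexample $wu$.
   - If there is no such test, stop and return $W$.

**Lemma 5** *Under any binary labeling, Algorithm 1 stops after $O(k^{c+1}n^5)$ queries of length at most $3n^2$, with $|W|=O(kn^4)$.*

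**Proof** If the counterexamples so far have length at most $t$, then the strings of $W$ have length at most $t+2n$. The next counterexample therefore has length at most $t+2n+c$. There are at most $n$ rounds of tests, so all lengths are at most $n(2n+c)\le3n^2$. Theorem 2 now bounds $|W|$, and each round has at most $2k^c|W|$ tests. ■

**Lemma 6** *The Teacher can mark at most $(n-1)/c$ states so that $W\Sigma^{\le c-1}$ is a cover when Algorithm 1 stops.*

**Proof** The Teacher simulates the algorithm, starting with all labels undefined. Let $D=q_0W$ for the current $W$. Let $\operatorname{dist}(z)$ be the length of a shortest path from $D$ to $z$. When a query ends in an unlabeled state $z$, the Teacher sets
$$\ell(z)=\begin{cases}1-H(wu)&\text{if the query is a test } wu \text{ and }\operatorname{dist}(z)=c,\\ 0&\text{otherwise.}\end{cases}$$
Labels are never changed. At any moment, the simulation is a run of Algorithm 1 under every completion of the partial labeling, so it stops by Lemma 5. The remaining states then receive label 0. Under this final labeling, the Learner repeats the simulated run exactly.

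After each query has been processed, every labeled state is at distance less than $c$ from $D$. Indeed, $D$ only grows, and the endpoint of an output query enters $D$. The endpoint of a test is at distance at most $c$. If it is newly labeled at distance exactly $c$, then the test is a counterexample, and the endpoint enters $D$.

The last round of tests reaches every state at distance at most $c$. All these states are labeled during the simulation, so none is at distance exactly $c$. Since $q_0\in D$ and the target is accessible, every state is at distance less than $c$. Thus $W\Sigma^{\le c-1}$ is a cover.

Finally, a mark is placed only when $u$ follows a shortest path of length $c$ from $D$. The $c$ states after the start of this path are distinct and lie outside $D$, and all of them enter $D$. Since $q_0\in D$ before the first test, this happens at most $(n-1)/c$ times. ■

**Proof of Theorem 4** For the upper bound take $c=\lceil\rho\rceil$. Lemma 6 uses at most $(n-1)/c<\mu+1$ marks and gives a cover of size $O(k^cn^4)$. By Lemmas 3 and 5, the total number of queries is $O(k^{c+1}n^5)$.

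For the lower bound we may assume $(1-\delta)\rho>5$, since otherwise it is trivial. We combine several of Moore's password automata, each with its own sink. Put
$$g=\lceil\delta(\mu+1)\rceil,\qquad R=\mu+g,\qquad d=\lfloor n/R\rfloor-3.$$
As $R\le(1+\delta)(\mu+1)$, we have $d\ge(1-\delta)\rho-4$.

One fixed letter moves cyclically through states $s_1,\dots,s_R$, and $s_1$ is initial. Every other letter takes $s_i$ to the first state $p_{i,0}$ of *lock* $i$. This lock has states $p_{i,0},\dots,p_{i,d},f_i$ and a password $w_i\in\Sigma^d$. The $h$th letter of $w_i$ takes $p_{i,h-1}$ to $p_{i,h}$. All other transitions from the lock go to $f_i$.

The output is $(i,0)$ at $s_i$, $(i,2)$ at $p_{i,d}$, and $(i,1)$ in the rest of lock $i$. The $k^{dR}$ choices of passwords give pairwise non-isomorphic minimal automata with at most $n$ states.

Suppose that $T$ queries suffice. Fix the Learner's random choices so that it succeeds on at least half of these automata. The number of possible sets of marked states is at most
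$$\sum_{i\le\mu+1}\binom ni\le(e\rho)^{\mu+1}.$$
Fix one such set and select $g$ locks without marks. Fix also the passwords of the other $\mu$ locks.

The entire run is now determined by specifying, for each selected lock, the number of the first query that ends in $p_{i,d}$, or that there is none. Before that query, every query ending in the lock has the same answer. That query reveals the password, which determines all later answers in the lock. There are therefore at most $(T+1)^g$ runs, and
$$(e\rho)^{\mu+1}\,k^{d\mu}\,(T+1)^g\ \ge\ \tfrac12k^{d(\mu+g)}.$$
Taking $g$th roots gives $T+1\ge k^{d-1}(e\rho)^{-1/\delta}$, as required. ■

### 3.2. Remarks

With $\delta=\rho^{-1/2}$, the lower bound has exponent $\rho-O(\sqrt\rho\log\rho)$. The two exponents thus agree asymptotically. Taking $\delta=1/2$ gives the following threshold.

**Corollary 7** *The number $N(n,k,\mu)$ is polynomially bounded in $n$ and $k$ if and only if $n/(\mu+1)=O(1+\log n/\log k)$.*

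Over a fixed alphabet, $\Theta(n/\log n)$ marks are necessary and sufficient for polynomial learning. If $k=n^{\Omega(1)}$, any fixed positive fraction of the states suffices, and $o(n)$ marks do not.

## 4. Learning Maps

A *map* is a minimal DFA whose transition graph is strongly connected. The Teacher labels it, and then a robot is placed in an arbitrary state. The robot knows $k$ and the bound $n$. At each step it sees the output and label of its current state and chooses a letter. It *learns the map* if it halts with a copy of the map and its own position in that copy.

### 4.1. Theoretical Approach

**Theorem 8** *There is an absolute constant $a$ such that, for every $j\ge0$, some deterministic robot has the following property. Every map has a labeling with at most*
$$36\,(\log^{(j)}n+9)$$
*labels under which the robot learns the map, from every starting state, in time $(kn)^{a^{j+1}}$. The Teacher can compute the labeling within the same time bound.*

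*In particular, 360 labels suffice for time $(kn)^{2^{O(\log^*n)}}$.*

Lemma 6 does not apply directly. The robot cannot return to its start, and runs from different starts may need opposite labels on the same state. We deal with both problems by leading the robot to special states whose names it can read, and then making these names exponentially longer. The following definition also keeps track of the bits that the Teacher is still free to choose. The label alphabet $\Lambda$ stays fixed throughout.

**Definition 9** *A* guide *of capacity $C$ and cost $T$ is a list of deterministic robot procedures $G,A_1,\dots,A_T$. It* fits *a map if there are functions $\beta,\alpha_1,\dots,\alpha_T:Q\to Q$ and $\theta:Q\to\{0,1\}$, and a partition of $Q$ into* cells, *satisfying the two conditions below. The elements of $X=\beta(Q)$ are called* nodes.

1. *The function $\beta$ is constant on each cell. If $p$ and $q$ lie in the same cell, then $\alpha_i(p)=q$ for some $i$.*
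2. *For every $\nu:X\to\{0,\dots,C-1\}$ and every $\varphi:Q\to\{0,1\}$ constant on cells, there is a labeling $Q\to\Lambda$ under which, from every state $q$ and within time $T$:*
   - *$A_i$ ends in $\alpha_i(q)$;*
   - *$G$ ends in $\beta(q)$ and returns the* name *$\nu(\beta(q))$ and the* signal *$\sigma(q)=\theta(q)\oplus\varphi(q)$.*

**Proposition 10** *From a guide of capacity at least $18m$ and cost $T$ one can construct, independently of the map, a guide of capacity $2^m$ and cost $T^+=(knT)^{O(1)}$. Its main procedure $G^+$ begins by running $G$. If the old guide fits a map, then one of the following holds.*

*(a) The new guide fits the map.*

*(b) Under some labeling $Q\to\Lambda$, the procedure $G^+$ learns the map from every state within time $T^+$.*

*If $m\ge n$, then (b) holds.*

**Proof** Let $\Delta=\{1,\dots,T\}\times\Sigma$. The letter $(i,x)\in\Delta$ takes a state $q$ to $\alpha_i(q)x$. The robot executes it by running $A_i$ and then following $x$.

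For each node $r$, let $P_r$ be a copy of Algorithm 1 with $c=1$ and alphabet $\Delta$. The answer to its query $w$ is $\sigma(rw)$. We denote its set $W$ by $W_r$.

*The Teacher's simulation.* Fix an order on $X$. Initially $\varphi$ is undefined. A cell is *used* once $\varphi$ has been defined on it. The Teacher maintains a partition of $X$ into *clusters* and applies Algorithm 2 to each cluster when it is formed.

**Algorithm 2: Advancing a cluster $K$**

1. If all copies $P_r$ with $r\in K$ have stopped, declare $K$ *complete* and return.
2. Take the least $r\in K$ whose copy has not stopped. Let $w$ be its pending query, and let $z=rw$.
3. If $\beta(z)\notin K$, set $\operatorname{next}(K)=\beta(z)$ and return. The query stays pending.
4. If the cell of $z$ is unused, define $\varphi$ on it. If $w$ is a test, choose the value for which $\sigma(z)$ contradicts the hypothesis of $P_r$. Otherwise choose 0.
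5. Give the answer $\sigma(z)$ to $P_r$ and go to line 1.

Each copy behaves as it would under any completion of $\varphi$. By Lemma 5 it asks $O((kT)^2n^5)$ queries in total, so Algorithm 2 terminates.

The Teacher starts with the singleton clusters. Each incomplete cluster $K$ has an arrow to the current cluster containing $\operatorname{next}(K)$. While some cycle of arrows has at most $m$ nodes in total, the Teacher replaces its clusters by their union and advances the union. The final clusters are called *blocks*.

This contraction of cycles follows Edmonds (1967). The robot will reproduce it with a stack, as in Gabow et al. (1986).

**Lemma 11** *If a cluster $K$ is complete, then $K=X$, and every state has the form $\alpha_i(rw)$ with $r\in X$ and $w\in W_r$.*

**Proof** A cell becomes used only when a query $w$ of some $P_r$ is answered. At that time $r$ and $\beta(rw)$ lie in one cluster. The string $w$ is an output query or a counterexample, so it enters $W_r$.

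Let $Z$ be the union of the used cells whose $\beta$-value lies in $K$. It is nonempty, because the copies in $K$ have had their first queries answered. Let $z\in Z$. Clusters only grow, so the cell of $z$ contains a state $rw$ with $r\in K$ and $w\in W_r$. Hence $z=\alpha_i(rw)$ for some $i$.

Since $P_r$ has stopped, its test $w\cdot(i,x)$ was answered for every $x\in\Sigma$. This happened while a subset of $K$ was being advanced. Therefore $\beta(zx)\in K$ and the cell of $zx$ is used, that is, $zx\in Z$. Strong connectivity gives $Z=Q$, and both assertions follow. ■

*Names.* The arrows between blocks form a loopless graph of out-degree at most one, which has a proper coloring with three colors. The name of a node will encode four fields:

- its *index*, which is its rank within its block and is at most $m$;
- the *color* of its block;
- a *symbol* from $\{0,1,\star\}$;
- a *spare bit*.

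Capacity $18m$ suffices for this. The symbols, the spare bits and the values of $\varphi$ on unused cells will be chosen later.

*Traversing a block.* Suppose that the robot has just run $G$ and stands at a node $x$. It keeps a stack of sets of nodes, initially containing only $\{x\}$. It identifies nodes by color and index, and starts a fresh copy $P_r$ when it first meets $r$.

The robot repeatedly runs Algorithm 2, without line 4, on the top set of the stack. To ask a query $w$ of $P_r$, it walks to $r$, executes $w$ and runs $G$. The returned name decides line 3, and the returned signal is the answer in line 5. If the top set is complete, the traversal ends.

When line 3 ends the advance at a node $y$, the robot records $(r,w,y)$ as a *hop*. It then acts as follows.

- If $y$ has a different color from $x$, the traversal ends.
- Otherwise, if $y$ is new, it pushes $\{y\}$.
- Otherwise, it replaces the stack entry containing $y$, and all entries above it, by their union.

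Every stack entry is a singleton or a union of earlier entries joined in a cycle by hops. Each entry is thus strongly connected by recorded hops. The robot can therefore walk to $r$ by repeating at most $n$ of them.

**Lemma 12** *A traversal started at any node of a block $B$ visits all nodes of $B$ and asks every query that the Teacher answered for copies in $B$. It finds $B$ complete if the Teacher did, and otherwise ends at $\operatorname{next}(B)$. Its queries and their endpoints do not depend on the symbols, the spare bits or the unused values of $\varphi$. It takes time $(knT)^{O(1)}$.*

**Proof** Assume first that the robot identifies nodes correctly. We prove the following claim by induction on the clusters $K\subseteq B$ formed by the Teacher.

Suppose the robot pushes a node of $K$, having met no node of $K$ earlier in this traversal. Then, without meeting a node outside $K$ or changing the lower stack entries, it reaches a moment when the top entry is $K$. At that moment the copies in $K$ are in the configurations they had when the Teacher formed $K$.

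This is immediate for a singleton. Otherwise $K$ was formed from a cycle $K_1\to\dots\to K_s\to K_1$, numbered so that the pushed node lies in $K_1$. By induction the top entry becomes $K_1$. The robot advances it and receives the answers given in the Teacher's simulation, since those answers come from used cells. It therefore arrives at $\operatorname{next}(K_1)\in K_2$. This is the first node of $K_2$ that it meets, so it is pushed, and induction applies again. After advancing $K_s$, the robot returns to $K_1$ and merges exactly these $s$ entries. This proves the claim.

Now take $K=B$. The robot forms $B$ and advances it as the Teacher did. Every node met lies in $B$, except possibly the last one, $\operatorname{next}(B)$. Nodes of $B$ have distinct indices, and $\operatorname{next}(B)$ has another color. Identification by color and index therefore gives exactly the run just described.

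Signals from unused cells can be read only by queries that stay pending, and those signals are discarded. Symbols and spare bits affect no decision. Finally, there are at most $n$ copies and fewer than $2n$ advances, so Lemma 5 gives the time bound. ■

The procedure $G^+$ runs $G$ and then traverses one block after another. We describe how it ends in the two possible cases.

*Some block is complete.* By Lemma 11 it is the only block. The Teacher fixes the remaining choices arbitrarily. After its first traversal, the robot knows hops that strongly connect all nodes. It can now reach a fixed node $r_0$ from any state by running $G$ and following hops. This is a reset.

For each $r\in X$, $w\in W_r$ and $i\le T$, the robot resets, walks to $r$, executes $w$ and runs $A_i$. It records the input letters used since leaving $r_0$. By Lemma 11 these strings, together with $\epsilon$, form a cover from $r_0$. The robot applies Lemma 3, returns to $r_0$ and halts. This proves (b).

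If $m\ge n$, this case must occur. Otherwise every block would have an outgoing arrow, and some cycle could still be merged.

*No block is complete.* Every cycle of blocks now has more than $m$ nodes. Choose one block $B_0$ on each cycle. For a state $q$, follow the arrows from the block of $\beta(q)$ to a cycle, and put $\beta^+(q)=\operatorname{next}(B_0)$ for that cycle.

Let new names $\nu^+$ with values below $2^m$ be given. List the nodes of each cycle block by block, starting with $B_0$, and by index within each block. The first node receives the symbol $\star$. The next $m$ nodes receive the binary digits of $\nu^+(\operatorname{next}(B_0))$. All other nodes receive 0.

The procedure $G^+$ stops after its second traversal of a block containing $\star$. By Lemma 12, it has then made at most $3n$ traversals, stands at $\beta^+(q)$, and has read the $m$ digits. It returns them as the new name.

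We next define the new cells and signals. For a block $B$, let $U_B$ be the union of the used cells with $\beta$-value in $B$. The new cells are the nonempty sets $U_B$ and the unused old cells. The function $\beta^+$ is constant on each of them. Put $\theta^+=\sigma$ on used cells and $\theta^+=\theta$ on unused cells.

Let $\varphi^+$ be constant on the new cells. Give every node of $B$ the spare bit $b_B=\varphi^+(U_B)$, or $b_B=0$ if $U_B$ is empty. On each unused cell with $\beta$-value in $B$, set $\varphi=\varphi^+\oplus b_B$. For both kinds of cell,
$$\sigma(q)\oplus b_B=\theta^+(q)\oplus\varphi^+(q)\qquad\text{whenever }\beta(q)\in B.$$
The first call of $G$ supplies both terms on the left, and $G^+$ returns their exclusive or as its signal. We have now specified all of $\nu$ and $\varphi$, so the old guide provides the required labeling $Q\to\Lambda$.

It remains to provide moves within the new cells. We keep the procedures $A_i$ and add procedures $A_{t,i}$, where $t$ ranges up to a fixed bound $(knT)^{O(1)}$ on the number of queries in a traversal. The procedure $A_{t,i}$ runs $G$ and starts a traversal. It interrupts the traversal just after executing the string of the $t$th query, and runs $A_i$. If the traversal has fewer queries, the procedure stops at its end. By Lemma 12, its endpoint does not depend on $\nu^+$ or $\varphi^+$.

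Let $p,q\in U_B$. The old cell of $q$ contains the endpoint of a query answered for a copy in $B$. By Lemma 12, this is the $t$th query of the traversal from $\beta(p)$, for some $t$. Some $A_i$ leads from that endpoint to $q$, so $A_{t,i}$ leads from $p$ to $q$. Within unused cells, the old procedures suffice.

The number of procedures and their running times are $(knT)^{O(1)}$. Padding the list with repetitions gives a guide of cost $T^+$, and proves (a). ■

**Proof of Theorem 8** Put $m_j=n$ and $m_{i-1}=\lceil\log_2(18m_i)\rceil$ for $i=j,\dots,1$. For $x\ge1$ we have
$$\lceil\log_2(18(x+9))\rceil\le\log_2(180x)+1\le\log x+9.$$
By induction, $m_0\le\log^{(j)}n+9$.

Let $\Lambda=\{0,\dots,18m_0-1\}\times\{0,1\}$. The initial guide never moves the robot, and its procedure $G$ reads the current label as a name and a signal. It has capacity $18m_0$ and cost $(kn)^{O(1)}$. It fits every map, with singleton cells, $\theta=0$, and $\beta$ and all $\alpha_i$ equal to the identity.

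Apply Proposition 10 successively with $m_0,m_1,\dots,m_j$. This is possible because $2^{m_{i-1}}\ge18m_i$. The robot runs the main procedure of the last guide.

Since $m_j=n$, alternative (b) occurs at some level, and the Teacher uses the labeling from the first such level. Each higher main procedure begins by calling the one below it. The robot therefore enters the procedure of that level, learns the map and halts.

Each level raises $knT$ to at most a fixed power, which gives the time bound. The Teacher computes the functions and cells of each level by the simulations above. It then translates names and signals back down through the levels to obtain the labels. At each level, both tasks take time $(knT)^{O(1)}$. ■

### 4.2. Comparative Results

A random labeling also requires no knowledge of the starting state. It needs far more labels, even when resets are available.

**Proposition 13** *For $|\Lambda|\ge2$ and $d\ge1$, there is a family of maps with $n=6(d+1)|\Lambda|^d$ states having the following property. Under independent uniform labels, any Learner that succeeds on each map with probability at least $1/2$ needs $\Omega(k^d)$ steps or label queries.*

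**Proof** Use the cycle $s_1,\dots,s_R$ and the password paths from the proof of Theorem 4, with $R=3|\Lambda|^d$. Replace each sink by a chain $f_{i,1},\dots,f_{i,d}$ along which every letter advances. A wrong letter at $p_{i,h-1}$ now leads to $f_{i,h}$. All transitions from $p_{i,d}$ and $f_{i,d}$ return to $s_i$. Give all states different outputs, except that $p_{i,h}$ and $f_{i,h}$ share an output for $1\le h<d$. This automaton is a map.

Choose the passwords uniformly and start at $s_1$. With probability at least $1-e^{-3}$, some lock has $\ell(p_{i,h})=\ell(f_{i,h})$ for all $1\le h\le d$. Fix such a labeling, such a lock, and all other passwords. Until the Learner observes $p_{i,d}$, its answers are the same for every value of the remaining password. Each step or query tests at most one value. After $T$ of them, the success probability is therefore at most $e^{-3}+(T+1)/k^d$. ■

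This lower bound is $n^{\Omega(\log k/\log|\Lambda|)}$. For $k\le n$, polynomial learning from random labels thus requires $k^{\Omega(1)}$ labels.

### 4.3. Remarks

Minimality and the outputs enter the proof of Theorem 8 only through Lemma 3. The same labelings therefore let a robot visit every vertex of an anonymous strongly connected directed graph with numbered outgoing edges, and then stop. Missing edge numbers are treated as loops.

If every level receives a fresh signal bit in the label, the cells can remain singletons and we can take $\Delta=\Sigma$. Each level then multiplies the running time of the guide by $(kn)^{O(1)}$. This gives total time $(kn)^{O(j+1)}$, with $2^j$ times as many labels.

Disser et al. (2019) use a related recursion on undirected graphs, in which short explorations provide the memory for longer ones. Their information is stored in the positions of movable pebbles. Here it is written once and must serve all starting states.

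## 5. Concluding Remarks

With resets, $\mu$ identical marks divide the exponent of exhaustive search by $\mu+1$, and asymptotically no placement does better. Without resets or a known start, any fixed iterated logarithm of $n$ bounds the number of labels needed for polynomial time, up to a constant factor.

For maps, we have not obtained polynomial time and an absolute constant number of labels simultaneously. Theorem 8 leaves a very slowly growing function in one of the two bounds, and we do not know whether it can be removed. We also do not know whether the trade-off of Theorem 4 holds without resets.
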